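# Optimal dimension-free sampling rates for the local time-decoupled squared Wasserstein-2 loss of stochastic dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the local time-decoupled squared Wasserstein-2 loss vanishes when the model is exact and the number $N$ of trajectories grows. For jump-diffusions in $\mathbb R^d$, $d\ge5$, with bounded Lipschitz coefficients and $m$ driving Brownian motions, we find the worst-case expected loss up to constants that depend on neither $N$ nor $d$. Uniformly in $d$, its order is $(\log N)^{-4/3}$ for $m=1$, $(\log N\log\log N)^{-1}$ for $m=2$, and $(\log N)^{-1}$ for $m\ge3$. The three cases reflect how often Brownian motion returns to places it has already visited.

**Highlights**

- The polynomial sampling rate previously stated for this loss fails under intrinsic noise. We prove a corrected bound whose constant does not depend on the dimension of the state.
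- We construct diffusions that attain the corrected bound for every $N$, every $d\ge5$ and every $m$.

## 1. Introduction

Populations of noisy trajectories arise in pharmacokinetics, cell biology and finance, where they are often modeled by differential equations with random parameters. Such a model can be fitted by comparing a simulated population with the observed one. Both populations are finite, so they differ even when the model is exact. This sampling error is of particular concern when the state has many components.

Xia, Shen, Maini, Gaffney and Mogilner [1] make the comparison with a local time-decoupled squared Wasserstein-2 ($W_2$) loss, building on [2, 3]. They consider the jump-diffusion

$$
dX=f(X,t;\theta)\,dt+\sigma(X,t;\theta)\,dB_t+\int_{\mathbb R}\beta(X(t^-),\xi,t;\theta)\,\tilde N(dt,d\xi).\tag{1.1}
$$

Here $X\in\mathbb R^d$, the parameter $\theta\in\mathbb R^\ell$ is random, $B$ is an $m$-dimensional Brownian motion, and $\tilde N$ is a compensated Poisson measure of intensity $dt\,\gamma(d\xi)$. The sampling term in [1, Theorem 2.2] has order $N^{-2/\ell}$ for $\ell>4$ and $N^{-1/2}\log N$ otherwise. Its attraction is that the rate does not involve $d$.

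The proof in [1, Appendix C] bounds the sampling error of the states by that of the parameters. This step is valid for an ODE, but in Eq. (1.1) the noise is sampled too. Indeed, a $d$-dimensional Brownian motion has loss of order $N^{-2/d}$ and violates the stated bound once $d>\max\{4,\ell\}$. That example has as many noise sources as coordinates. It leaves open whether a large system with *few* noise sources has a dimension-free rate, and what the best such rate is.

Earlier work falls into two groups. The first treats general laws on $\mathbb R^d$, for which the squared $W_2$ error is $O(N^{-2/d})$ when $d\ge5$, under moment conditions [5, 6, 7]. This estimate is applied to the time-decoupled loss in [3]. It can be improved given additional structure, such as small covering numbers [8] or rapidly decaying coordinate scales [4, 7].

The second group treats whole paths. Approximating a diffusion path by one of $N$ fixed paths gives a squared error of order $1/\log N$ [9, 10]. He and Yuan [11] recently established this order for both quantization and empirical measures of a general class of Itô processes. The lower bounds in this group come from the roughness of the path. They do not apply to single-time marginals, which are all that the time-decoupled loss sees.

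We show that the optimal dimension-free rate is

$$
(\log N)^{-4/3}\quad(m=1),\qquad \frac1{\log N\,\log\log N}\quad(m=2),\qquad \frac1{\log N}\quad(m\ge3).\tag{1.2}
$$

Our contributions are the following.

- We encode the state at a fixed time with a number of bits independent of $d$. For $m=1,2$, this is asymptotically fewer bits than the driving path itself requires.
- We deduce a corrected form of [1, Theorem 2.2] that allows jumps, random parameters and random initial states.
- We prove a matching lower bound jointly in $N$ and $d$. In particular, for $m\ge3$, decoupling time does not improve on the path-space order in the worst case.

Section 2 states the upper bound, Section 3 constructs the extremal diffusions, and Section 4 concludes. The longer proofs are in the appendices.

## 2. A dimension-free bound for the local time-decoupled squared $W_2$ loss

We work on the time interval $[0,1]$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$.

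**Definition 2.1.** Fix $m,\ell\ge1$ and $L\ge1$. The model (1.1), with true parameter law $\mu$ and fitted law $\hat\mu$, is **admissible** if:

1. $f,\sigma,\beta$ have norm at most $L$ and are $L$-Lipschitz jointly in all their arguments;
2. $\int(1+|\xi|)\,\gamma(d\xi)\le L$, and $\mu,\hat\mu$ have first absolute moments at most $L$.

Unlike [1], we require Lipschitz continuity in $t$ and $\xi$. The final remark of Section 3 shows that continuity in $t$ alone permits no dimension-free rate.

Constants $c,C$, and those implicit in $\asymp$, depend only on $m,\ell,L$ and on any moment or smoothness order in use. **They never depend on $d$ or $N$.**

**Definition 2.2** ([1]). Let $X_1,\dots,X_N$ solve Eq. (1.1) with parameters drawn from $\mu$. Let $\hat X_1,\dots,\hat X_N$ solve it with parameters drawn from $\hat\mu$ and with $\hat X_i(0)=X_i(0)$. All parameters and noises are mutually independent and independent of the initial states.

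For $\delta>0$, let $N_j$ count the indices $i$ with $\|X_i(0)-X_j(0)\|\le\delta$. Let $\nu_j^{\rm e}(t)$ and $\hat\nu_j^{\rm e}(t)$ be the empirical laws of $X_i(t)$ and $\hat X_i(t)$ over these indices. The **local time-decoupled squared $W_2$ loss** is

$$
\tilde W^{2,\rm e}_{2,\delta}(X,\hat X)=\frac1N\sum_{j=1}^N\int_0^1W_2^2\big(\nu_j^{\rm e}(t),\hat\nu_j^{\rm e}(t)\big)\,dt .
$$

Our rates use three functions of $u,k\ge1$ and $0<\varepsilon\le1$.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $G(u)$ | $u^{1/2}$ | $1+\log u$ | $1$ |
| $H(\varepsilon)$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}/(1+\log\varepsilon^{-1})$ | $\varepsilon^{-2}$ |
| $\psi_m(k)$ | $k^{-4/3}$ | $1/(k(1+\log k))$ | $1/k$ |

Put $R(u)=u/G(u)$, so that $H(\varepsilon)=\varepsilon^{-1}R(\varepsilon^{-1})$. For $1\le u\le v$, direct calculation gives

$$
G(u)\asymp\int_0^u(1+s)^{-m/2}ds,\qquad \frac12\sqrt{\frac vu}\le\frac{R(v)}{R(u)}\le\frac vu,\qquad \psi_m(H(\varepsilon))\asymp\varepsilon^2.\tag{2.1}
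$$

Also, $\psi_m(k)$ decreases while $k^2\psi_m(k)$ increases.

The function $R$ is the classical order of the range of a random walk [13], and $H(\varepsilon)$ is the order of the number of space-time boxes of side $\varepsilon$ met by the graph of $B$. Our first result says that, on average, a bounded number of bits per box suffices to describe $X(t)$.

**Theorem 2.1.** Let $X$ solve an admissible model with $\theta\sim\mu$ and a deterministic initial state. For every $t\in[0,1]$ and $\varepsilon=4^{-n}$, $n\ge1$, there is a finite set $\mathcal C\subset\mathbb R^d$ such that

$$
\log|\mathcal C|\le C_1H(\varepsilon),\qquad \|\operatorname{dist}(X(t),\mathcal C)\|_8\le C\varepsilon .
$$

The proof is in Appendix A. On each time block of length $\varepsilon$, the code records which small cubes $B$ visits and the total Itô increment accumulated in each. It discards the order of the visits, which is why recurrence saves bits.

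The entropy of the visited set alone was studied in [14]. Our allocation of bits among scales follows the pattern used for Brownian paths in [10, 12], and our recursion is modeled on derivative-free Milstein schemes [16].

To pass from a finite set to random samples, we adapt the multiscale coupling argument of [5, 6, 7, 8].

**Lemma 2.1.** Let $d\ge5$, and let $Z\in\mathbb R^d$ have law $\nu$. Suppose that $\|Z-x_0\|_4\le A$ and $\|\operatorname{dist}(Z,\mathcal C)\|_8\le\varepsilon$, where $\varepsilon>0$ and $|\mathcal C|=M\le N$. Then the empirical law $\nu^N$ of $N$ independent copies of $Z$ satisfies

$$
\mathbb E\,W_2^2(\nu^N,\nu)\le C\varepsilon^2(M/N)^{2/d}+CA^2(M/N)^{1/2},
$$

with an absolute constant $C$.

*Proof.* Write $D(x)=\operatorname{dist}(x,\mathcal C)$ and $w(x)=\varepsilon+D(x)^2/\varepsilon$. Then $D\le w$ and $\|w(Z)\|_4\le2\varepsilon$.

Set $\mathcal C_0=\mathcal C$ and $M_0=M$. For $j\ge1$, form $\mathcal C_j$ by adding to $\mathcal C$, for each $0\le i\le j$, a $16^i4^{-j}\varepsilon$-net of $\{D\le4^i\varepsilon\}$. The volume bound for covering balls allows

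$$
|\mathcal C_j|\le M+M\sum_{i=0}^j(3\cdot4^{j-i})^d\le4^{(j+1)d}M=:M_j .
$$

Let $i\ge0$ be least with $D(x)\le4^i\varepsilon$. Using the net if $i\le j$, and $\mathcal C$ itself otherwise, we get

$$
\operatorname{dist}(x,\mathcal C_j)\le16^i4^{-j}\varepsilon\le16\cdot4^{-j}w(x).
$$

Let $J$ be largest with $M_J\le N$, so that $4^{-J}\le16(M/N)^{1/d}$. Let $\pi_Jx$ be a nearest point to $x$ in $\mathcal C_J$. For $0\le j<J$, let $\pi_jx$ be a nearest point to $\pi_{j+1}x$ in $\mathcal C_j$, with ties broken by a fixed rule. Put $\pi_{-1}\equiv x_0$. The fibers of these maps form nested partitions. Since $\|x-\pi_jx\|\le2\|x-\pi_{j+1}x\|+\operatorname{dist}(x,\mathcal C_j)$,

$$
\|x-\pi_jx\|\le32\cdot4^{-j}w(x),\qquad 0\le j\le J.
$$

Suppose two laws $\rho,\rho'$ give equal mass to each fiber of $\pi_j$. Leaving their common part in place and coupling the rest within fibers gives

$$
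W_2^2(\rho,\rho')\le2\int\|x-\pi_jx\|^2\,d|\rho-\rho'|.\tag{2.2}
$$

Define $\nu_j=\sum_F\nu^N(F)\,\nu(\cdot\mid F)$, summing over the fibers $F$ of $\pi_j$ with $\nu(F)>0$. Then $\nu_{-1}=\nu$ and $\mathbb E\int(d\nu_j/d\nu-1)^2d\nu\le M_j/N$. By Eq. (2.2) and Cauchy–Schwarz,

$$
\mathbb E\,W_2^2(\nu_j,\nu_{j-1})\le4\|Z-\pi_{j-1}Z\|_4^2\,(M_j/N)^{1/2},\qquad 
\mathbb E\,W_2^2(\nu^N,\nu_J)\le4\|Z-\pi_JZ\|_2^2 .
$$

For $1\le j\le J$ we have $M_j/N\le4^{-(J-j)d}$. The triangle inequality therefore yields

$$
\|W_2(\nu^N,\nu)\|_2\le2A(M/N)^{1/4}+C\varepsilon4^{-J}\Big(1+\sum_{j=1}^J4^{-(J-j)(d/4-1)}\Big).
$$

The sum is bounded uniformly for $d\ge5$. ∎

These two results give the corrected bound on the loss.

**Theorem 2.2.** For every admissible model in dimension $d\ge5$, every law of the initial state and every $\delta>0$,

$$
\mathbb E\,\tilde W^{2,\rm e}_{2,\delta}(X,\hat X)\le C\Big(\delta^2+W_2^2(\mu,\hat\mu)+\frac1N\sum_{j=1}^N\mathbb E\,h_m(N_j,d)\Big),
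$$

where

$$
h_m(N,d)=N^{-2/d}\,\psi_m\big(\min\{d,\,1+\log N\}\big).\tag{2.3}
$$

The proof is in Appendix B.

## 3. A diffusion model that attains the bound

We now build a diffusion that stores in its coordinates a nondegenerate random contribution from many of the boxes met by the graph of $B$.

Fix integers $k,\alpha\ge1$. Here $k$ is the number of storage coordinates and $\alpha$ is a smoothness order; the Lipschitz class corresponds to $\alpha=1$. Let $\varepsilon$ be the largest of $1/4,1/16,\dots$ with $H(\varepsilon)\ge k$. By Eq. (2.1), $H(\varepsilon)\le16k$ and $\varepsilon^2\asymp\psi_m(k)$.

Choose $\chi\in C_c^\infty((0,1))$ equal to $1$ on $[\frac14,\frac34]$. Choose $\phi\in C_c^\infty((-\frac12,\frac12)^m)$ with $\phi(w)=w_1^2$ on $[-\frac14,\frac14]^m$.

For $p=1,\dots,p_*$, call the time interval $[2^{-p-1},2^{-p})$ **phase** $p$, and put $\varepsilon_p=4^{-p}\varepsilon$. Cut phase $p$ into **slabs** $[i\varepsilon_p,(i+1)\varepsilon_p)$. A slab and a point $z\in\mathbb Z^m$ determine a **box** and a bump function supported inside it:

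$$
Q=[i\varepsilon_p,(i+1)\varepsilon_p)\times\varepsilon_p\big(z+[-\tfrac12,\tfrac12)^m\big),\qquad
\Phi_Q(t,w)=\varepsilon_p^\alpha\,\chi\Big(\frac t{\varepsilon_p}-i\Big)\,\phi\Big(\frac w{\varepsilon_p}-z\Big).
$$

Given a coloring $\kappa$ of the boxes by $1,\dots,k$, define

$$
X(t)=\Big(\frac{B_t}{2m},Z_1(t),\dots,Z_k(t)\Big),\qquad 
Z_j(t)=c_0\int_0^t\sum_{\kappa(Q)=j}\Phi_Q(s,B_s)\,dB_s^1 .\tag{3.1}
$$

This process solves $dX=\sigma(X,t)\,dB_t$ in $\mathbb R^{m+k}$, with $X(0)=0$ and $\sigma$ smooth. Near any point, at most one bump is nonzero. Hence, for small $c_0=c_0(m,\alpha)$, the coefficient $\sigma$ and its derivatives of order at most $\alpha$ have norm at most $1$.

For the same reason, $\sum_i|\sigma_{ij}(x,t)-\sigma_{ij}(y,t)|\le\|x-y\|$. Thus the model is admissible and also satisfies the stronger spatial Lipschitz condition of [1], with constant $1$.

**Theorem 3.1.** There are $p_*$ and a coloring such that the process (3.1) has the following property. For all $t\in[\frac34,1]$, all $N\ge1$ and every set $\mathcal C\subset\mathbb R^{m+k}$ of at most $N$ points,

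$$
\mathbb P\Big(\operatorname{dist}(X(t),\mathcal C)^2\ge c\,N^{-2/(m+k)}\psi_m(k)^\alpha\Big)\ge\frac14 .
$$

The proof is in Appendix C. As in the lower bound of Clark and Cameron [15], it exploits the randomness that remains between grid times. A single phase may leave some colors unused. The finer phases serve those colors, so that all $m+k$ coordinates are nondegenerate.

**Corollary 3.1.** Let $\mathcal E_m(N,d)$ be the supremum of $\mathbb E\,\tilde W^{2,\rm e}_{2,\delta}(X,\hat X)$ over admissible models in $\mathbb R^d$ with $\hat\mu=\mu$ and a common deterministic initial state. For all $N\ge1$ and $d\ge5$,

$$
\mathcal E_m(N,d)\asymp h_m(N,d),\qquad\text{and}\qquad \sup_{d\ge5}\mathcal E_m(N,d)\asymp\psi_m(1+\log N).
$$

*Proof.* Here $N_j=N$ and the loss does not depend on $\delta$. Letting $\delta\to0$ in Theorem 2.2 gives the upper bound.

For the lower bound, every coupling of the two empirical laws has cost at least

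$$
\frac1N\sum_{i=1}^N\operatorname{dist}\big(X_i(t),\{\hat X_1(t),\dots,\hat X_N(t)\}\big)^2,
$$

and the set in braces is independent of $X_i(t)$. Put $\Lambda=1+\log N$.

If $d>m$, apply Theorem 3.1 with $\alpha=1$ and $k=\min\{d-m,\lceil\Lambda\rceil\}$, padding the state with zeros. Either $m+k=d$ or $N^{-2/(m+k)}\ge e^{-2}$. In both cases $k\le2\min\{d,\Lambda\}$. Integrating over $t\in[\frac34,1]$ gives $\mathcal E_m\ge c\,h_m$.

If $d\le m$, take the first $d$ coordinates of $B/(2m)$. Their joint density is at most $C$ for $t\ge\frac34$. So $N$ balls of radius $cN^{-1/d}$ cover probability at most $\frac12$, which suffices.

Finally, $h_m(N,d)\asymp\psi_m(\Lambda)$ for $d\ge\Lambda$. For $d<\Lambda$,

$$
h_m(N,d)\le Ce^{-2\Lambda/d}(\Lambda/d)^2\psi_m(\Lambda)\le C\psi_m(\Lambda).\qquad ∎
$$

This proves Eq. (1.2). Equivalently, for small $\varepsilon$, the least $N$ that guarantees an expected loss of at most $\varepsilon^2$ in every dimension satisfies $\log N\asymp H(\varepsilon)$.

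For fixed $d$, the example is the same for all large $N$. Hence the rate stated in [1, Theorem 2.2] fails for every $d>\max\{4,\ell\}$, even with one Brownian motion and no jumps.

**Remark (smoother coefficients).** With general $\alpha$, the same proof gives the lower bound $c\,\psi_m(1+\log N)^\alpha$ for the supremum over $d$. Bounding finitely many derivatives therefore cannot restore a polynomial rate.

**Remark (regularity in time).** Suppose only continuity in $t$ is required. Split $[0,\frac12]$ into $d$ equal intervals. On the $i$th interval, let $B^1$ drive the $i$th coordinate through a time-rescaled copy of one fixed bump of height $1$. Then $X(t)\sim\mathcal N(0,cI_d/d)$ for $t\ge\frac12$, with density at most $(C\sqrt d)^d$. The volume argument at the end of Appendix C gives an expected loss of at least $cN^{-2/d}$, which does not decay uniformly in $d$.

## 4. Summary and conclusions

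We determined the worst-case sampling error of the local time-decoupled squared $W_2$ loss for admissible jump-diffusions. It is given by Eq. (2.3), with matching bounds for all $N$ and all $d\ge5$. Relative to the path-space order $1/\log N$, decoupling time gains a factor $(\log N)^{1/3}$ with one Brownian motion, a factor $\log\log N$ with two, and only a constant with three or more.

The lower bound concerns the value of the loss at the true parameter law. It is not a lower bound on the error of the minimizer. We have not proved a matching upper bound for $\alpha\ge2$. The case of an unbounded drift operator, as in the SPDE of [1, Appendix D], also remains to be treated.

## Appendix A. Proof of Theorem 2.1

We use the Burkholder–Davis–Gundy (BDG) inequality in the following form [17]. If $M$ is a martingale in a Hilbert space, $M_0=0$ and $2\le p<\infty$, then $\|M_T\|_p\le C_p\|[M]_T^{1/2}\|_p$, where $C_p$ depends only on $p$. This covers both Itô integrals and sums of independent centered vectors.

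Since the coefficients are bounded and the number of jumps is Poisson, a solution started at $x_0$ satisfies

$$
\|X(t)-x_0\|_{16}\le C.\tag{A.1}
$$

**Lemma A.1.** Let $V$ be the number of closed unit lattice cubes met by a Brownian motion in $\mathbb R^m$ during $[0,u]$, where $u\ge1$. For every starting point and every finite $p$, we have $\|V\|_p\le CR(u)$.

*Proof.* By Eq. (2.1), a Brownian motion run for time $u$ spends expected time at least $cG(u)$ within distance $1$ of its starting point. Let $Q^+$ be the $1$-neighborhood of a cube $Q$. The strong Markov property gives

$$
cG(u)\,\mathbb P(Q\text{ is met by time }u)\le\mathbb E\int_0^{2u}\mathbf 1_{Q^+}(B_s)\,ds .
$$

The sets $Q^+$ have bounded overlap, so summing gives $\mathbb EV\le a:=CR(u)$ for every starting point.

When the count first reaches or exceeds a level $b$, it is at most $b+2^m$. Restarting at that time and using Markov's inequality,

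$$
\mathbb P(V\ge b+2^m+2a)\le\tfrac12\mathbb P(V\ge b).
$$

Thus $V/R(u)$ has uniformly exponential tails. ∎

**Lemma A.2.** Let $\varepsilon=4^{-n}$ and $0<u\le\varepsilon$, and let $W$ be a Brownian motion in $\mathbb R^m$ started at $0$. From $W|_{[0,u]}$ and independent auxiliary randomness, one can produce a self-delimiting binary string with the following properties.

1. Its length $\lambda$ satisfies $\|\lambda\|_p\le CR(1/\varepsilon)$ for every finite $p$.
2. By a rule depending only on $n$ and $m$, it determines finitely many $z_i,v_i\in\mathbb R^m$, and hence a linear map $\hat J(\varphi)=\sum_i\varphi(z_i)v_i$.
3. For every $d$ and every $1$-Lipschitz $\varphi:\mathbb R^m\to\mathbb R^{d\times m}$ bounded by $1$, the error $\Delta=\int_0^u\varphi(W)\,dW-\hat J(\varphi)$ satisfies $\mathbb E\Delta=0$ and $\|\Delta\|_8\le C\varepsilon^{3/2}$.

*Proof.* For $0\le j\le n$, partition $\mathbb R^m$ into half-open dyadic cubes of side $2^{-j}\sqrt\varepsilon$, called cubes of level $j$. Those of level $n$ have side $\varepsilon$. Let $V_j$ count the cubes of level $j$ visited by $W$, and put $R_j=R(4^j)$. Brownian scaling and Lemma A.1 give $\|V_j\|_p\le CR_j$.

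For a cube $Q$ of level $j$, set

$$
M_Q=\int_0^u\mathbf 1_Q(W_s)\,dW_s,\qquad q_j=4^{j-n}(\varepsilon/R_j)^{1/2}.
$$

Almost surely, $M_Q=0$ for every unvisited cube. Given $W$, round each coordinate of each $M_Q$ independently to an adjacent point of $q_j\mathbb Z$, with probabilities that preserve its mean. Call the result $\hat M_Q$.

Let $z_Q$ be the center of $Q$ and $Q'$ its parent. Put $a_Q=\varphi(z_Q)$ at level $0$ and $a_Q=\varphi(z_Q)-\varphi(z_{Q'})$ at higher levels. Define $\hat J(\varphi)=\sum_Qa_Q\hat M_Q$, summing over the visited cubes of all levels.

*The error.* The sum $\varphi_n=\sum_Qa_Q\mathbf 1_Q$ over all cubes telescopes, so $\|\varphi-\varphi_n\|\le C\varepsilon$ everywhere. We have

$$
\Delta=\int_0^u(\varphi-\varphi_n)(W)\,dW+\sum_Qa_Q(M_Q-\hat M_Q).
$$

Both terms are centered. By BDG, the first has $L^8$ norm at most $C\varepsilon^{3/2}$.

Given $W$, the summands of the second term are independent and centered. Moreover, $\|a_Q\|^2\le1$ at level $0$ and $\|a_Q\|^2\le C4^{-j}\varepsilon$ at level $j\ge1$. Conditional BDG and Minkowski's inequality bound the squared $L^8$ norm of this term by

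$$
Cq_0^2\|V_0\|_4+C\sum_{j=1}^n4^{-j}\varepsilon\,q_j^2\|V_j\|_4\le C\varepsilon^3\Big(1+\sum_{j=1}^n4^{j-n}\Big)\le C\varepsilon^3 .
$$

*The length.* An integer $i$ has a self-delimiting code of at most $C\log(2+|i|)$ bits. The string has three parts.

- It lists the visited cubes of level $0$. By continuity of $W$, their integer coordinates are at most $V_0$ in absolute value, so $CV_0^2$ bits suffice.
- For each visited cube of level below $n$, it uses $2^m$ bits to indicate the visited children.
- For each visited cube, it records the integer vector $\hat M_Q/q_j$.

Apply $\log(3+xy)\le\log(3+x)+1+y^2$ with $x=4^{n-j}$ and $y=\|M_Q\|(R_j/\varepsilon)^{1/2}$. This gives

$$
\lambda\le CV_0^2+C\sum_{j=0}^n\Big((1+n-j)V_j+\frac{R_j}\varepsilon\sum_{Q\text{ of level }j}\|M_Q\|^2\Big).
$$

At each level, $(M_Q)_Q$ is the terminal value of a martingale in the space of square-summable sequences, with quadratic variation $mu$. Hence $\sum_Q\|M_Q\|^2$ has $L^p$ norm at most $C\varepsilon$. Since $R_j\le2^{1+j-n}R_n$ by Eq. (2.1),

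$$
\|\lambda\|_p\le C\sum_{j=0}^n(1+n-j)R_j\le CR_n=CR(1/\varepsilon).\qquad ∎
$$

We now prove the theorem. The case $t=0$ is trivial.

**Step 1: a recursion driven by finitely many bits.** Condition on $\theta$ and on the Poisson measure, and let $P$ be the number of jumps in $(0,t]$. Between jumps, $X$ has drift $b=f-\int\beta\,\gamma(d\xi)$, which is bounded by $C$ and $C$-Lipschitz.

Let $0=t_0<\dots<t_K=t$ consist of the multiples of $\varepsilon$ in $[0,t]$, the jump times and $t$. Then $K\le\varepsilon^{-1}+P+1$ and $u_k:=t_{k+1}-t_k\le\varepsilon$. Apply Lemma A.2 independently to each $W^k_s=B_{t_k+s}-B_{t_k}$ on $[0,u_k]$. This produces maps $\hat J_k$ and strings of length $\lambda_k$.

A bar denotes rounding each coordinate down to $\varepsilon^2\mathbb Z$. Put $\sigma_k=\sigma(\cdot,\bar t_k;\bar\theta)$ and $b_k=b(\cdot,\bar t_k;\bar\theta)$. Starting from $Y_0=x_0$, define

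$$
\varphi_k(w)=\sigma_k\big(Y_k+\sigma_k(Y_k)w\big),\qquad g_k(w)=b_k\big(Y_k+\sigma_k(Y_k)w\big).
$$

Let $\Gamma_k(s)$ be the integral of $g_k$ against $\mathcal N(0,sI_m)$, and set

$$
Y_{k+1}^-=Y_k+\int_0^{\bar u_k}\Gamma_k(s)\,ds+\hat J_k(\varphi_k).
$$

If a jump with mark $\xi$ occurs at $t_{k+1}$, put $Y_{k+1}=Y_{k+1}^-+\beta(Y_{k+1}^-,\bar\xi,\bar t_k;\bar\theta)$. Otherwise put $Y_{k+1}=Y_{k+1}^-$.

Thus $Y_K$ is a deterministic function of a finite message. The message contains $\bar\theta$, $K$ and, for each block, $\bar t_k$, $\bar u_k$, a jump indicator, the rounded mark if there is one, and the string from Lemma A.2.

**Step 2: the error of the recursion.** Let $e_k=X(t_k)-Y_k$ and $\rho_k=\|e_k\|+\varepsilon$. Condition further on $B$ up to time $t_k$ and on the earlier roundings. Expectations and norms in the one-block estimates below are conditional in this sense.

For $s<u_k$, write $\sigma^s$ and $b^s$ for the true coefficients evaluated at $(X(t_k+s),t_k+s;\theta)$. We have $\|X(t_k+s)-X(t_k)\|_8\le C\sqrt\varepsilon$, and hence

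$$
\|\sigma^s-\sigma_k(Y_k)\|_8\le C(\|e_k\|+\sqrt\varepsilon).
$$

The integral equation for $X$ and BDG now give

$$
\|X(t_k+s)-Y_k-\sigma_k(Y_k)W^k_s\|_8\le\|e_k\|+C\varepsilon+C\sqrt\varepsilon\,(\|e_k\|+\sqrt\varepsilon)\le C\rho_k .
$$

By the Lipschitz condition,

$$
\|\sigma^s-\varphi_k(W^k_s)\|_8+\|b^s-g_k(W_s^k)\|_8\le C\rho_k.\tag{A.2}
$$

Write $e_{k+1}^-:=X(t_{k+1}^-)-Y_{k+1}^-=e_k+A_k+D_k$, where

$$
A_k=\int_0^{u_k}\big(b^s-g_k(W_s^k)\big)ds+\int_{\bar u_k}^{u_k}\Gamma_k(s)\,ds,
$$

$$
\begin{aligned}
D_k={}&\int_0^{u_k}\big(\sigma^s-\varphi_k(W^k_s)\big)dW_s^k+\Big(\int_0^{u_k}\varphi_k(W^k_s)\,dW_s^k-\hat J_k(\varphi_k)\Big)\\
&+\int_0^{u_k}\big(g_k(W_s^k)-\Gamma_k(s)\big)ds .
\end{aligned}
$$

By Eq. (A.2), $\|A_k\|_8\le C\varepsilon\rho_k$. All three terms of $D_k$ are centered, and the first has norm at most $C\sqrt\varepsilon\rho_k$. The functions $\varphi_k$ and $g_k$ are bounded by $C$ and $C$-Lipschitz. So the second term has norm at most $C\varepsilon^{3/2}$ by Lemma A.2, and the third has the same bound because $\|W^k_s\|_8\le C\sqrt\varepsilon$. Therefore $\|D_k\|_8\le C\sqrt\varepsilon\rho_k$.

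Taylor's formula gives, with an absolute constant,

$$
\|e+v\|^8\le\|e\|^8+8\|e\|^6\langle e,v\rangle+C\big(\|e\|^6\|v\|^2+\|v\|^8\big).
$$

Taking $v=A_k+D_k$ yields $\mathbb E\|e^-_{k+1}\|^8\le\|e_k\|^8+C\varepsilon\rho_k^8$. At a jump, $\|e_{k+1}\|\le C(\|e_{k+1}^-\|+\varepsilon)$.

Thus, given $\theta$ and the Poisson measure, $\mathbb E\|e_k\|^8+\varepsilon^8$ grows by a factor of at most $1+C\varepsilon$ per block and a further factor $C$ per jump. Since $P$ is Poisson with mean at most $L$, removing the conditioning gives

$$
\mathbb E\|X(t)-Y_K\|^8\le\varepsilon^8\,\mathbb E\,C^{1+P}\le C\varepsilon^8.\tag{A.3}
$$

**Step 3: counting messages.** By Markov's inequality, outside an event of probability $C\varepsilon^{16}$ we have $P\le1/\varepsilon$, $\|\theta\|\le\varepsilon^{-16}$, and $|\xi|\le\varepsilon^{-16}$ for every mark. Then $K\le3/\varepsilon$, and the message apart from the strings has at most $C\varepsilon^{-1}\log(1/\varepsilon)\le CH(\varepsilon)$ bits.

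Given such $\theta$ and jumps, the lengths $\lambda_k$ are independent, because the $k$th string does not depend on $Y_k$. Lemma A.2 and BDG give

$$
\sum_k\mathbb E\lambda_k\le CH(\varepsilon),\qquad \Big\|\sum_k(\lambda_k-\mathbb E\lambda_k)\Big\|_{32}\le C\sqrt\varepsilon\,H(\varepsilon).
$$

Hence the whole message has at most $C'H(\varepsilon)$ bits outside an event $F$ with $\mathbb P(F)\le C\varepsilon^{16}$.

Let $\mathcal C$ consist of $x_0$ and the outputs of all messages of at most that length. Then $\log|\mathcal C|\le C_1H(\varepsilon)$. By Eqs. (A.1) and (A.3),

$$
\mathbb E\operatorname{dist}(X(t),\mathcal C)^8\le\mathbb E\|X(t)-Y_K\|^8+\|X(t)-x_0\|_{16}^8\,\mathbb P(F)^{1/2}\le C\varepsilon^8 .\qquad ∎
$$

## Appendix B. Proof of Theorem 2.2

Let $\nu_x(t)$ and $\hat\nu_x(t)$ be the laws at time $t$ of the solutions started at $x$, with parameter laws $\mu$ and $\hat\mu$. We first show that

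$$
\mathbb E\,W_2^2\big(\nu_x(t)^N,\nu_x(t)\big)\le C\,h_m(N,d)\qquad\text{for all }N\ge1.\tag{B.1}
$$

Put $k=\min\{d,1+\log N\}$. We may assume $C_1\ge1$.

If $C_1H(1/4)\le k/20$, apply Theorem 2.1 with the smallest $\varepsilon=4^{-n}$ such that $C_1H(\varepsilon)\le k/20$. Then $k\ge20$ and $H(\varepsilon)\asymp k$, so $\varepsilon^2\asymp\psi_m(k)$. Otherwise $k\le C$, and we take $\mathcal C=\{x\}$ and use Eq. (A.1). In both cases, with $M=|\mathcal C|$,

$$
\|\operatorname{dist}(X(t),\mathcal C)\|_8^2\le C\psi_m(k),\qquad M^{2/d}\le e^{1/10},\qquad M\le N^{1/10}.
$$

Lemma 2.1 bounds the left side of Eq. (B.1) by $Ch_m(N,d)+CN^{-9/20}$. Since $d\ge5$, we have $N^{-9/20}\le N^{-2/d}N^{-1/20}\le Ch_m(N,d)$. This proves Eq. (B.1), and the same bound holds for $\hat\nu_x(t)$.

Next, drive two solutions with the same noise. The Itô isometries for $B$ and $\tilde N$, followed by Gronwall's inequality, give

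$$
\mathbb E\|X(t;x,\theta)-X(t;x',\theta')\|^2\le C\big(\|x-x'\|^2+\|\theta-\theta'\|^2\big).\tag{B.2}
$$

The isometries are identities in the Euclidean and Frobenius norms, so $C$ does not depend on $d$. Coupling the parameters optimally gives $W_2^2(\nu_x(t),\hat\nu_x(t))\le CW_2^2(\mu,\hat\mu)$.

Finally, condition on the initial states, fix $j$, and put $x=X_j(0)$. Restart from $x$ all trajectories in the $j$th neighborhood, keeping their parameters and noises. By Eq. (B.2), each of the two empirical laws moves by at most $C\delta^2$ in expected squared $W_2$ distance.

The restarted states are $N_j$ independent samples from $\nu_x(t)$ and $N_j$ from $\hat\nu_x(t)$. The triangle inequality and Eq. (B.1) give

$$
\mathbb E\,W_2^2\big(\nu_j^{\rm e}(t),\hat\nu_j^{\rm e}(t)\big)\le C\big(\delta^2+h_m(N_j,d)+W_2^2(\mu,\hat\mu)\big).
$$

Averaging over $t$, $j$ and the initial states completes the proof. ∎

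## Appendix C. Proof of Theorem 3.1

We show that, on an event of probability at least $\frac12$, the vector $X(t)$ has a suitably bounded conditional density.

**Step 1: isolating independent variables.** Divide each slab of phase $p$ into **steps** of length $\varepsilon_p^2$. Group the steps in the middle half of the slab into consecutive pairs, and **mark** the second step of each pair. Phase $p$ then has $S_p=2^{-p-3}\varepsilon_p^{-2}$ marked steps.

For a marked step $I=[a,a+\varepsilon_p^2]$, put

$$
\eta_I=\varepsilon_p^{-1}\big(2B^1_{a+\varepsilon_p^2/2}-B^1_a-B^1_{a+\varepsilon_p^2}\big).
$$

Define $\tilde B$ on $[0,\frac12]$ by subtracting from the first coordinate of $B$, on every marked step, the tent function

$$
\varepsilon_p\eta_I\min\{v,1-v\},\qquad v=(s-a)/\varepsilon_p^2 .
$$

These tents are terms of the Lévy–Ciesielski expansion of $B^1$. The $\eta_I$ are therefore independent standard normal variables, independent of $\tilde B$.

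Call a marked step $I$ **good** if $|\eta_I|\le\frac14$ and $\tilde B(I)\subset\varepsilon_p(z+[-\frac18,\frac18]^m)$ for some $z\in\mathbb Z^m$. Assign it to the box $Q$ determined by its slab and $z$.

On a good step, $B$ stays in $\varepsilon_p(z+[-\frac14,\frac14]^m)$. There $\Phi_Q(s,B_s)=\varepsilon_p^{\alpha-2}y_s^2$, with $y_s=B^1_s-\varepsilon_pz_1$, and all other bumps vanish. Itô's formula gives

$$
\int_Iy_s^2\,dB^1_s=\tfrac13\big(y^3_{a+\varepsilon_p^2}-y_a^3\big)-\int_Iy_s\,ds .
$$

The tent vanishes at the endpoints and has integral $\varepsilon_p^3\eta_I/4$. By locality of the stochastic integral, a good step changes only $Z_{\kappa(Q)}$ among the $Z_j$, and the change is

$$
(\text{a function of }\tilde B)-\tfrac14c_0\,\varepsilon_p^{\alpha+1}\eta_I .\tag{C.1}
$$

**Step 2: good steps are numerous and spread out.** Condition on $B$ up to the start of the step preceding a marked step $I$. With probability at least some $q=q(m)>0$, both of the following occur:

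- at the start of $I$, the path lies in $\varepsilon_p(\mathbb Z^m+[-\frac1{16},\frac1{16}]^m)$;
- during $I$, each coordinate stays within $\varepsilon_p/64$ of its value at the start of $I$.

In that case $|\eta_I|\le3/64$, and $I$ is good because $\frac1{16}+\frac1{64}+\frac3{128}<\frac18$. The conditioning determines which earlier steps are good. So the number $n_p$ of good steps in phase $p$ stochastically dominates a binomial variable with parameters $(S_p,q)$, and

$$
\mathbb P(n_p<qS_p/2)\le C/S_p.\tag{C.2}
$$

Let $n_Q$ count the good steps assigned to $Q$. Two such steps lie in the same slab, and the values of $B$ at their starts differ by at most $\sqrt m\,\varepsilon_p$. For two steps that are $i$ steps apart, this has probability at most $C(1+i)^{-m/2}$. A slab contains $1/\varepsilon_p$ steps, so Eq. (2.1) gives

$$
\mathbb E\sum_{Q\text{ in phase }p}n_Q^2\le CS_p\,G(1/\varepsilon_p).\tag{C.3}
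$$

**Step 3: choosing the coloring.** Color the boxes uniformly at random, independently of one another and of $B$. Let $n_{p,j}$ count the good steps in phase $p$ whose box has color $j$. Given $B$, it has mean $n_p/k$ and variance at most $k^{-1}\sum_Qn_Q^2$, summed over phase $p$.

By Eqs. (C.2) and (C.3) and Chebyshev's inequality,

$$
\mathbb P\Big(n_{p,j}<\frac{qS_p}{4k}\Big)\le\frac{CkG(1/\varepsilon_p)}{S_p}=\frac{Ck\,2^{p+3}}{H(\varepsilon_p)}\le C_2\,4^{-p}.\tag{C.4}
$$

The last inequality uses $H(\varepsilon_p)\ge\frac128^pH(\varepsilon)\ge\frac128^pk$, which follows from Eq. (2.1). The constant $C_2$ depends on neither $k$ nor $p_*$.

Choose $p_*\ge1$ with $kC_24^{-p_*}\le\frac14$. Let $p(j)$ be the least $p\le p_*$ with $n_{p,j}\ge qS_p/(4k)$, or $p_*+1$ if there is none. Eq. (C.4) gives $\mathbb E\,p(j)\le1+C_2$. By a union bound and Markov's inequality, the event

$$
E=\Big\{\max_jp(j)\le p_*,\quad\sum_{j=1}^kp(j)\le4(1+C_2)k\Big\}
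$$

has probability at least $\frac12$. Fix a coloring for which its probability with respect to $B$ is at least $\frac12$.

**Step 4: the density bound.** Let $\mathcal G$ be generated by $\tilde B$, the set of good steps, and the variables $\eta_I$ of the marked steps that are not good. Then $E\in\mathcal G$. Given $\mathcal G$, the remaining $\eta_I$ are independent standard normal variables conditioned to lie in $[-\frac14,\frac14]$.

The increment of $Z_j$ over a step is a measurable function of $B$ on that step. Hence the total contribution of the steps that are not good is $\mathcal G$-measurable. Let $t\ge\frac34$. By Eq. (C.1), the variables $Z_1(t),\dots,Z_k(t)$ are conditionally independent. Each is a constant plus a weighted sum of independent truncated normal variables, so its conditional law is log-concave.

On $E$,

$$
\operatorname{Var}(Z_j(t)\mid\mathcal G)\ge c\,\varepsilon_{p(j)}^{2\alpha+2}\,\frac{S_{p(j)}}k\ge c\,(2\cdot16^\alpha)^{-p(j)}\,\frac{\varepsilon^{2\alpha}}k .
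$$

A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ [18, Lemma 5.5]. Since $\sum_jp(j)\le Ck$ on $E$, the conditional density of $(Z_1(t),\dots,Z_k(t))$ is at most $(C\sqrt k/\varepsilon^\alpha)^k$ there.

The increment $B_t-B_{1/2}$ is independent of the path up to time $\frac12$, which determines $\mathcal G$ and the $Z_j(t)$. Its coordinates have variance at least $\frac14$, and $B_{1/2}$ is $\mathcal G$-measurable. Thus, with $d=m+k$, the conditional density of $X(t)$ on $E$ is at most $(C\sqrt d/\varepsilon^\alpha)^d$.

A ball of radius $r$ in $\mathbb R^d$ has volume at most $(r\sqrt{2\pi e/d})^d$. Therefore, on $E$,

$$
\mathbb P\big(\operatorname{dist}(X(t),\mathcal C)\le r\mid\mathcal G\big)\le N\,(C_3r/\varepsilon^\alpha)^d .
$$

For $r=\varepsilon^\alpha N^{-1/d}/(2C_3)$, this is at most $\frac12$. Since $\mathbb P(E)\ge\frac12$ and $\varepsilon^2\asymp\psi_m(k)$, the theorem follows. ∎

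## References

[1] M. Xia, Q. Shen, P. Maini, E. Gaffney, A. Mogilner. A new local time-decoupled squared Wasserstein-2 method for training stochastic neural networks to reconstruct uncertain parameters in dynamical systems. arXiv:2503.05068, 2025.

[2] M. Xia, X. Li, Q. Shen, T. Chou. Squared Wasserstein-2 distance for efficient reconstruction of stochastic differential equations. arXiv:2401.11354, 2024.

[3] M. Xia, X. Li, Q. Shen, T. Chou. An efficient Wasserstein-distance approach for reconstructing jump-diffusion processes using parameterized neural networks. arXiv:2406.01653, 2024.

[4] M. Xia, Q. Shen. Efficient reconstruction of multidimensional random field models with heterogeneous data using stochastic neural networks. arXiv:2511.13977, 2025.

[5] S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

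[6] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

[7] J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26, 2020.

[8] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2019.

[9] S. Dereich. The coding complexity of diffusion processes under supremum norm distortion. *Stochastic Process. Appl.* 118, 2008.

[10] H. Luschgy, G. Pagès. Functional quantization rate and mean regularity of processes with an application to Lévy processes. *Ann. Appl. Probab.* 18, 2008.

[11] X. He, F. Yuan. Sharp functional quantization and empirical Wasserstein rates for Itô processes. arXiv:2608.07879, 2026.

[12] M. B. Giles, M. Hefter, L. Mayer, K. Ritter. Random bit quadrature and approximation of distributions on Hilbert spaces. arXiv:1707.05723, 2017.

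[13] A. Dvoretzky, P. Erdős. Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[14] I. Benjamini, G. Kozma, A. Yadin, A. Yehudayoff. Entropy of random walk range. *Ann. Inst. H. Poincaré Probab. Statist.* 46, 2010.

[15] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 25, Springer, 1980.

[16] P. E. Kloeden, E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

[17] C. Marinelli, M. Röckner. On the maximal inequalities of Burkholder, Davis and Gundy. *Expo. Math.* 34, 2016.

[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
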